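# Optimal Selective Sampling with Adaptive Features and Its Application to Tsybakov Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study selective sampling when the labels follow a $d$-dimensional linear model and an adaptive adversary chooses the feature vectors. At margin $\epsilon$, the best known algorithms request $\tilde O(d^2/\epsilon^2)$ labels, whereas $\tilde O(d/\epsilon^2)$ suffice against an oblivious adversary. We show that the extra factor $d$ is necessary, and we determine how regret depends on the label budget $N$. Between these two budgets, the minimax regret over a long horizon $T$ is $\tilde\Theta\big(T\min\{1,d^2/N\}/(N\epsilon^3)\big)$. Our upper bound combines the analysis of follow-the-regularized-leader (FTRL) by Zhao, Zhou, He and Gu with corrections and random audits. As an application, we obtain the optimal label complexity, up to logarithms, under Tsybakov's condition with any exponent $\alpha>0$. It improves on the bound of Dekel, Gentile and Sridharan by a power of $d$, and it agrees with the oblivious rate exactly when $\alpha\le3$. A variant with quadratic time per round is optimal for $\alpha\le1$.

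## 1 Introduction

In many online classification tasks, features are cheap and labels are expensive. Selective sampling models this situation: the learner must classify every instance, but sees a label only when it asks for one.

In the standard model (Cesa-Bianchi et al., 2009; Dekel et al., 2012), an adversary presents $x_t\in\mathbb R^d$ at round $t$. The label $y_t\in\{-1,1\}$ has mean $\mu_t=\langle\theta,x_t\rangle$ for an unknown $\theta$. The learner predicts $\hat y_t\in\{-1,1\}$, and its excess error over the Bayes classifier is

$$\mathcal R(T)=\sum_{t=1}^T|\mu_t|\,\mathbb 1\{\hat y_t\mu_t<0\}.$$

Let $T_\epsilon$ be the number of rounds with $|\mu_t|<\epsilon$. Against an adaptive adversary, Dekel et al. (2012) obtain

$$\mathcal R(T)\le\inf_\epsilon\{\epsilon T_\epsilon+\tilde O(d/\epsilon)\}\quad\text{using}\quad\inf_\epsilon\{T_\epsilon+\tilde O(d^2/\epsilon^2)\}\ \text{labels}.\tag{1.1}$$

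When the features are fixed in advance, $\tilde O(d/\epsilon^2)$ labels suffice to resolve margin $\epsilon$ (Cesa-Bianchi et al., 2009). To our knowledge, this gap has remained open. *Does an adaptive adversary really force quadratically many labels?* More generally, *what is the smallest regret attainable with a given number of labels?*

The $d^2$ in (1.1) is a squared confidence radius multiplied by an elliptical potential. Zhao et al. (2022) removed the same product from stochastic online regression. They telescope the FTRL objective, so that the noise enters through a leverage-weighted sum of order $d\log T$, and they absorb the prediction error by a self-bounding inequality. We observe that this single budget of order $d\log T$ can also pay for correcting FTRL on instances whose labels it never sees. Hence every trajectory can be repaired with few corrections, and a small random sample of labels suffices to learn them.

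### 1.1 Our Contributions

- We give an algorithm that takes a label budget, knows nothing about the margins, and has a regret bound for every margin profile (Theorem 4.1). Its running time is exponential in general. A weaker bound holds with $O(d^2+\log T)$ time per round (Theorem 4.3).
- We prove a matching lower bound (Theorem 5.1). In particular, $\Omega(d^2/\epsilon^2)$ labels are necessary for sublinear regret at margin $\epsilon$.
- Under Tsybakov's condition with exponent $\alpha$, the regret in (1.1) is $\tilde O(d^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}})$. We determine how many labels this rate requires (Section 6). The table gives the number of labels divided by $d^{\frac\alpha{2+\alpha}}T^{\frac2{2+\alpha}}$, up to logarithms, for $T\ge d^{3+\alpha}$.

| Result | Factor |
|---|---|
| Dekel et al. (2012) | $d^{\alpha/(\alpha+2)}$ |
| Our efficient algorithm | $d^{(\alpha-1)_+/(\alpha+1)}$ |
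| Our main algorithm | $d^{(\alpha-3)_+/(\alpha+1)}$ |
| Our lower bound | $d^{(\alpha-3)_+/(\alpha+1)}$ |

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_V^2=x^\top Vx$, $(u)_+=\max\{u,0\}$ and $\operatorname{sgn}(0)=1$. The map $\operatorname{clip}$ is the projection onto $[-1,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide polylogarithmic factors.

## 2 Related Work

**Selective sampling.** Cesa-Bianchi et al. (2009) query when the leverage of the instance is large, and analyze this rule for oblivious sequences. Dekel et al. (2012) treat adaptive sequences, and Orabona and Cesa-Bianchi (2011) refine both approaches. Agarwal (2013) considers multiclass generalized linear models. For general classes, Sekhari et al. (2023) bound the number of queries by a product of the online regression regret and the eluder dimension. This product is again $\tilde O(d^2)$ for linear functions, and Theorem 5.1 shows that it is attained. Gentile et al. (2022) study the pool-based setting, where the instances cannot react to the labels.

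**Regression with adaptive features.** Ouhamma et al. (2021) prove a regret bound quadratic in $d$ for stochastic online regression, which Zhao et al. (2022) reduce to linear. Lemma 4.4 extends the latter argument to FTRL with corrections. Its one-step identity goes back to Lai and Wei (1982), and Dekel et al. (2012) use a related argument on their queried rounds. Lattimore (2023) shows that adaptive designs force wider confidence intervals. The closest recent work in spirit is Jin (2026), which obtains nearly minimax regret for finite-action linear contextual bandits with adaptive action sets. In that problem every round gives feedback and there is no label budget.

**Techniques.** Our corrections are Perceptron steps (Novikoff, 1962). Indexing experts by their correction times is due to Ben-David et al. (2009); see also Rakhlin et al. (2015). We aggregate the experts by defensive forecasting (Vovk et al., 2005). Random queries appear in Cesa-Bianchi et al. (2005), and margin-dependent query probabilities in Cesa-Bianchi et al. (2006). Our partition of rounds by predicted margin parallels the partition by variance in Zhao et al. (2022).

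## 3 Preliminaries

### 3.1 Problem Setup

**Protocol.** A vector $\theta$ with $\|\theta\|\le1$ is fixed. At each round $t=1,\dots,T$:

1. The adversary chooses $x_t$ with $\|x_t\|\le1$. It may use $\theta$, its own randomness, and all earlier predictions, queries and labels.
2. The learner predicts $\hat y_t$ and decides, possibly at random, whether to query.
3. The label $y_t\in\{-1,1\}$ is drawn with conditional mean $\mu_t=\langle\theta,x_t\rangle$, and is revealed if it was queried.

We write $\xi_t=y_t-\mu_t$. A learner has *budget* $N$ if it never makes more than $N$ queries. For a class of environments, $\mathcal R^*(N)$ denotes the minimax expected regret over learners with budget $N$.

**Assumptions on margins.** Our algorithms need no margin assumption. We evaluate them on two classes.

**Condition 3.1 (Hard margin $\epsilon$).** Almost surely, $T_\epsilon=0$.

**Condition 3.2 (Tsybakov noise with exponent $\alpha>0$).** Almost surely, $T_\epsilon\le T(2\epsilon)^\alpha$ for all $\epsilon>0$.

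The second condition is the sequential form of the assumption of Tsybakov (2004).

### 3.2 Comparison between Oblivious and Adaptive Features

By querying the instances of large leverage, a learner with $N$ labels can ensure that all other instances have squared leverage $\tilde O(d/N)$. If the features are fixed in advance, the ridge prediction on these instances is accurate to $\tilde O(\sqrt{d/N})$. An adaptive adversary can align an instance with the estimation error, and the confidence ellipsoid (Abbasi-Yadkori et al., 2011) then guarantees only $\tilde O(d/\sqrt N)$.

The problem is to determine how often the adversary can cause an error of size $\epsilon$ between these two scales. For $N\ge d^2$, our results show that the answer is a fraction of about $(d/(N\epsilon^2))^2$ of the rounds with margin of order $\epsilon$.

## 4 Optimal Selective Sampling with Adaptive Features

Given $T$, $N$ and $\delta\in(0,1)$, set

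$$\iota=\log\frac{8T}\delta,\qquad r^2=\min\Big\{\frac1d,\frac{4d\iota}N\Big\},\qquad W^2=9d\iota r^2=\min\Big\{9\iota,\frac{36d^2\iota^2}N\Big\},$$

$$n_0=\frac N{12\iota^2},\qquad L=\lceil\log_2T\rceil,\qquad\gamma_l=2^{1-l}\quad(0\le l\le L).$$

Algorithm 1 spends half of its budget on instances of large leverage. It spends the rest on random audits, spread over layers of predicted margin. The audited labels train a separate forecaster.

> **Algorithm 1 (Layered auditing).** Let $\Psi_t$ be the set of forced rounds before $t$, and let
> $$V_t=dI+\sum_{i\in\Psi_t}x_ix_i^\top,\qquad\hat\theta_t=V_t^{-1}\sum_{i\in\Psi_t}y_ix_i.$$
> 1. If $\|x_t\|_{V_t^{-1}}>r$, the round is *forced*. Predict $\operatorname{sgn}\langle\hat\theta_t,x_t\rangle$ and query.
> 2. Otherwise the round is *free*.
>    - Obtain $v_t\in[-1,1]$ from the forecaster. Let $z_t$ be its projection onto $[\langle\hat\theta_t,x_t\rangle-W,\langle\hat\theta_t,x_t\rangle+W]$, and predict $\operatorname{sgn}(z_t)$.
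>    - Let $l_t$ be the largest $l\le L$ with $|z_t|\le\gamma_l$, or $0$ if there is none. Let $n_t$ be the number of free rounds $i\le t$ with $l_i=l_t$.
>    - With probability $p_t=\min\{1,n_0/n_t\}$, *audit* the round: query $y_t$ and pass it to the forecaster.
>
> After $N$ queries, stop querying and updating.

The forecaster keeps one expert for each short list of corrections to $\hat\theta_t$. An expert bets against the forecast only when it disagrees by more than its tolerance.

> **Algorithm 2 (Forecaster).** For $0\le l\le L$, let $\tau_l=\gamma_l/8$, and let $S_l$ be the set of $s\in\{-1,0,1\}^T$ with at most $W^2/\tau_l^2$ nonzero entries. Give expert $(l,s)$, for $s\in S_l$, the initial weight $\omega(l,s)=1/((L+1)|S_l|)$. At a free round $t$:
> 1. For every expert, compute
> $$f_t^{l,s}=\operatorname{clip}\Big\langle\hat\theta_t+\frac{\tau_l}{r^2}V_t^{-1}\sum_{i<t,\ i\text{ free}}s_ix_i,\ x_t\Big\rangle,\qquad h_t^{l,s}(v)=\tfrac18\operatorname{sgn}(f_t^{l,s}-v)\big(|f_t^{l,s}-v|-\tau_l\big)_+.$$
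> 2. Output the smallest $v_t\in[-1,1]$ with $\sum_{l,s}\omega(l,s)h_t^{l,s}(v_t)=0$.
> 3. If the round is audited, multiply each $\omega(l,s)$ by $1+h_t^{l,s}(v_t)(y_t-v_t)$.

The multipliers lie in $[1/2,3/2]$, so the weights stay positive. The sum in step 2 is continuous in $v$, nonnegative at $-1$ and nonpositive at $1$. Hence $v_t$ exists.

### 4.1 Regret Upper Bound

**Theorem 4.1.** Let $N\ge4\iota$. Against any adaptive adversary, Algorithm 1 with the forecaster of Algorithm 2 satisfies, with probability at least $1-\delta$,

$$\mathcal R(T)\le C\inf_{0<\epsilon\le1}\Big\{\epsilon T_\epsilon+\frac{d\iota}\epsilon\Big\}+C\iota\sup_{0<\epsilon\le8W}\epsilon T_\epsilon\min\Big\{1,\frac{\iota^3W^2}{N\epsilon^4}\Big\}.\tag{4.1}$$

The first term is the regret in (1.1), and the second is the cost of the budget. Under a hard margin $\epsilon$, only scales above $\epsilon$ contribute to the supremum. This gives the following corollary.

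**Corollary 4.2.** Under Condition 3.1, with the same probability,

$$\mathcal R(T)=\tilde O\Big(\frac d\epsilon+\frac T{N\epsilon^3}\min\Big\{1,\frac{d^2}N\Big\}\Big).$$

If $N\ge(48d\iota/\epsilon)^2$, then $8W\le\epsilon$ and $\mathcal R(T)\le Cd\iota/\epsilon$.

### 4.2 Extension to an Efficient Forecaster

We can replace Algorithm 2 by a second copy of FTRL. Let $v_t$ be the clipped prediction of ridge regression, with regularization matrix $dI$, trained on the earlier audited rounds.

**Theorem 4.3.** With this forecaster, Algorithm 1 takes $O(d^2+\log T)$ time per round. Theorem 4.1 holds with the ratio $\iota^3W^2/(N\epsilon^4)$ replaced by $\iota^3d/(N\epsilon^2)$.

### 4.3 Proof Outline of Theorem 4.1

The three lemmas below are proved in Appendix A. We analyze Algorithm 1 without its cap on queries. Lemma 4.6 shows that the cap is not exceeded on the event we consider.

#### 4.3.1 Decomposition for FTRL with corrections

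**Lemma 4.4.** Let $\Psi$ be a set of training rounds, and let $g_t$ be real numbers with $g_t=0$ for $t\in\Psi$. Suppose that $\mathbb 1\{t\in\Psi\}$ and $g_t$ are determined before $y_t$ is drawn; they may depend on $\theta$. Define

$$V_t=dI+\sum_{i\in\Psi,\,i<t}x_ix_i^\top,\qquad w_t=V_t^{-1}\Big(\sum_{i\in\Psi,\,i<t}y_ix_i+\sum_{i<t}g_ix_i\Big),\qquad e_t=\mu_t-\langle w_t,x_t\rangle.$$

With probability at least $1-e^{-\iota}$, for all $t\le T+1$,

$$\|w_t-\theta\|_{V_t}^2+\frac14\sum_{i\in\Psi,\,i<t}e_i^2+\sum_{i<t}\big(2g_ie_i-g_i^2\|x_i\|_{V_i^{-1}}^2\big)\le9d\iota.$$

Correcting an error larger than $\tau$ at a free round adds at least $\tau^2/r^2$ to the last sum. Thus $W^2/\tau^2$ corrections suffice for the whole trajectory, although $V_t$ keeps changing. Restarting from a confidence ellipsoid each time $\det V_t$ doubles would cost another factor $d$.

#### 4.3.2 Bounding the errors on audited rounds

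Let $E_l$ be the number of audited rounds with $|v_t-\mu_t|>\gamma_l/2$.

**Lemma 4.5.** With probability at least $1-2(L+1)e^{-\iota}$, Algorithm 2 satisfies $E_l\le C\iota W^2/\gamma_l^4$ for all $l$ with $\gamma_l<4W$.

The fourth power arises because there are $O(W^2/\gamma_l^2)$ corrections to learn, and each costs $\tilde O(1/\gamma_l^2)$ audited errors.

#### 4.3.3 From audited rounds to all rounds

**Lemma 4.6.** Let $N\ge4\iota$, and let $(q,\Gamma)$ be $(4,C_1\iota W^2)$ or $(2,C_1d\iota)$ for an absolute constant $C_1\ge1$. Outside an event of probability $(L+3)e^{-\iota}$, the following hold. Algorithm 1 makes at most $N$ queries. Moreover, if $E_l\le\Gamma\gamma_l^{-q}$ for all $l$ with $\gamma_l<4W$, then

$$\mathcal R(T)\le C\inf_{0<\epsilon\le1}\Big\{\epsilon T_\epsilon+\frac{d\iota}\epsilon\Big\}+C\iota\sup_{0<\epsilon\le8W}\epsilon T_\epsilon\min\Big\{1,\frac{\iota^2\Gamma}{N\epsilon^q}\Big\}.$$

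**Combining the lemmas.** Lemmas 4.5 and 4.6 give Theorem 4.1, since $(3L+5)e^{-\iota}\le8Te^{-\iota}=\delta$.

For Theorem 4.3, apply Lemma 4.4 with $g=0$ and with $\Psi$ the set of audited rounds. It gives $E_l\le144d\iota/\gamma_l^2$, so Lemma 4.6 applies with $q=2$. Rank-one updates of the two inverse matrices give the running time. ∎

## 5 Lower Bound

**Theorem 5.1.** There are absolute constants $c_0,c>0$ with the following property. Suppose that $d\ge2$ and

$$\epsilon^2\le c_0,\qquad d\log d\le N\epsilon^2\le c_0d^2,\qquad T\ge2\cdot10^4N\epsilon^2.$$

For every learner with budget $N$, there are a vector $\theta$ and an adaptive adversary such that $|\mu_t|\in[\epsilon,3\epsilon]\cup\{1/2\}$ for all $t$ and, with probability at least $0.9$,

$$\mathcal R(T)\ge c\,\frac T{N\epsilon^3}\min\Big\{1,\frac{d^2}N\Big\}.$$

**Remark 5.2.** This matches Corollary 4.2 up to logarithms and the additive term $d/\epsilon$. Regret is therefore linear in $T$ with $c_0d^2/\epsilon^2$ labels, and logarithmic with $\tilde O(d^2/\epsilon^2)$ labels. The theorem also covers a learner that respects the budget only with probability $1/2$. Truncating its queries shows that it incurs the stated regret with probability at least $0.4$.

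The adversary presents a sequence of instances and repeats each many times. Most have a positive mean. A few are correlated with the remaining uncertainty about $\theta$ and have a negative mean. Both kinds have the same conditional law, so the learner must spend labels on each instance to tell them apart.

**Proof of Theorem 5.1.**

*Step 1: parameters.* Let $C_0$ be the constant in Lemma C.3. Set $A=2000$, and fix $c_1>0$ with $4C_0\sqrt{c_1}\le1$ and $c_1\le1/(8192A^2)$. Define

$$d'=d-1,\qquad\Lambda=\max\{N,d^2\},\qquad m=\frac{c_1d'^2}{\Lambda\epsilon^2},\qquad K=\lceil10^4N\epsilon^2\rceil,$$

$$\kappa=m^{-1/2},\qquad a=\frac{4\epsilon}{\kappa d'}=4\sqrt{\frac{c_1}\Lambda},\qquad\bar\Delta=\sqrt{\frac{d\log d}\Lambda},\qquad\beta=\frac{\sqrt{\pi/2}}{1-2\epsilon}.$$

The hypotheses give $\bar\Delta\le\epsilon$, $c_1/(4c_0)\le m\le d/\log d$ and $(\log d)/d\le c_0$. For $c_0$ small enough, we therefore have

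$$m\ge2\cdot10^5,\qquad20m\le K\le\min\{d^2,T\},\qquad\epsilon\le\tfrac1{20},\qquad\beta^2\le2,\qquad\frac{\log^3d}d\le10^{-4}.$$

Let $\theta=(1/2,\vartheta)$, where $\vartheta\in\mathbb R^{d'}$ has prior $\mathcal N(0,H_1^{-1})$ with $H_1=(A\Lambda/d')I$. Then $\mathbb E\|\vartheta\|^2\le1/A$. The *safe instance* $(1,0,\dots,0)$ has mean $1/2$. Divide time into $K$ blocks of length $\lfloor T/K\rfloor$, and fill the remaining rounds with the safe instance. We regard the learner as deterministic given an independent random seed.

*Step 2: an ideal process.* We first define a process with an exactly Gaussian posterior and approximately linear label means. Step 5 removes the approximation.

Let $\mathcal G_k$ be generated by the seed, by the queried labels before block $k$, and by the variables $B_j,\zeta_j,J,G$ of earlier blocks, which are defined below. We maintain the property

$$\vartheta\mid\mathcal G_k\sim\mathcal N(\bar\vartheta_k,H_k^{-1}).$$

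Thus $u_k=H_k^{1/2}(\vartheta-\bar\vartheta_k)$ is standard Gaussian and independent of $\mathcal G_k$.

At the start of block $k$, draw independent $B_k\sim\mathrm{Bernoulli}(m/K)$ and $\nu_k\sim\mathcal N(0,I)$. Call the block *planted* if $B_k=1$. Set

$$\zeta_k=\begin{cases}\nu_k,&B_k=0,\\ \kappa u_k+\sqrt{1-\kappa^2}\,\nu_k,&B_k=1,\end{cases}\qquad b_k=-aH_k^{1/2}\zeta_k,\qquad x^{(k)}=\big(4\epsilon-2\langle b_k,\bar\vartheta_k\rangle,\ b_k\big).$$

Given $\mathcal G_k$, the vector $\zeta_k$ is standard Gaussian for either value of $B_k$. Hence

$$B_k\text{ is independent of }(\mathcal G_k,\zeta_k).\tag{5.1}$$

If $\|x^{(k)}\|>1$, the block is *skipped*: it shows the safe instance, with labels of mean $1/2$. Otherwise it shows $x^{(k)}$ in every round.

We have $\langle\theta,x^{(k)}\rangle=2\epsilon-a\langle\zeta_k,u_k\rangle$. Since $a\kappa d'=4\epsilon$, we can write

$$\langle\theta,x^{(k)}\rangle=2\epsilon(1-2B_k)+\Delta_k,\qquad|\Delta_k|\le a\Big(\big|\|u_k\|^2-d'\big|+|\langle\nu_k,u_k\rangle|\Big).\tag{5.2}$$

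To answer a query in a block that is not skipped, draw independent $J\sim\mathrm{Bernoulli}(2\epsilon)$ and $G\sim\mathcal N(\beta\Delta_k,1)$. Return $1-2B_k$ if $J=1$, and $\operatorname{sgn}(G)$ otherwise. With $\Phi$ the standard normal distribution function, this label has mean

$$\tilde\mu_k=2\epsilon(1-2B_k)+(1-2\epsilon)\big(2\Phi(\beta\Delta_k)-1\big).$$

Integrating $1-s^2/2\le e^{-s^2/2}\le1$ gives

$$|\tilde\mu_k|\le2\epsilon+|\Delta_k|,\qquad|\tilde\mu_k-\langle\theta,x^{(k)}\rangle|\le|\Delta_k|^3.\tag{5.3}$$

The posterior remains Gaussian because only two kinds of observation carry information about $\vartheta$. In a planted block, $\zeta_k$ is a linear Gaussian observation, which multiplies the precision by $(1-1/m)^{-1}$. Next, $\Delta_k$ equals $\langle b_k,\vartheta\rangle$ plus a known number, so each $G$ is a linear Gaussian observation that adds $\beta^2b_kb_k^\top$ to the precision. The learner's decisions are functions of variables already observed. Computing $\bar\vartheta_k$ and $H_k$ does not require the seed.

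*Step 3: regularity.* By Markov's inequality, $\|\theta\|\le1$ except with probability $0.01$. By (5.2), Lemma C.3 and $K\le d^2$, except with probability $0.01$,

$$|\Delta_k|\le aC_0\sqrt{d\log d}\le\bar\Delta\le\epsilon\qquad\text{for all }k.\tag{5.4}$$

Consider the $\mathcal G_k$-measurable event that at most $2m$ earlier blocks were planted. Each query adds at most $2$ to the trace of the precision. On this event, therefore,

$$\operatorname{tr}H_k\le(1-1/m)^{-2m}(A\Lambda+2N)\le32A\Lambda,\qquad\mathbb E\big[\|b_k\|^2\mid\mathcal G_k\big]=a^2\operatorname{tr}H_k\le512Ac_1.$$

So $\|b_k\|>1/4$ has conditional probability at most $1/A$. Also $\mathbb P(\|\bar\vartheta_k\|>1)\le1/A$, because $\bar\vartheta_k=\mathbb E[\vartheta\mid\mathcal G_k]$. If $\|b_k\|\le1/4$ and $\|\bar\vartheta_k\|\le1$, then $\|x^{(k)}\|\le1$.

Hence the expected number of blocks that are skipped and preceded by at most $2m$ planted blocks is at most $2K/A$. Except with probability $0.01$, there are at most $K/10$ such blocks.

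*Step 4: regret in the ideal process.* Let $n_1=\lfloor1/(1000\epsilon^2)\rfloor$. Let $I_k$ indicate that block $k$ is not skipped, that the learner makes at most $n_1$ queries in it, and that it predicts $+1$ in at least half of its rounds.

Given $(\mathcal G_k,\zeta_k)$, the indicator $I_k$ is a function of the first $n_1$ answers that the block would supply. Let $q_k$ be its expectation when these answers are fair signs. Then $q_k$ is a function of $(\mathcal G_k,\zeta_k)$. Let $\pi_k=\mathbb E[I_k\mid\mathcal G_k,\vartheta,B_k,\zeta_k]$. When $|\Delta_k|\le\epsilon$, inequality (5.3) and Lemma C.4 give

$$|\pi_k-q_k|\le\sqrt{9n_1\epsilon^2/2}\le0.1.\tag{5.5}$$

The four sums

$$\sum_k\Big(B_k-\frac mK\Big),\qquad\sum_k\Big(B_k-\frac mK\Big)q_k,\qquad\sum_kB_k(I_k-\pi_k),\qquad\sum_k(I_k-\pi_k)$$

are sums of martingale differences. For the first two this follows from (5.1), and for the last two we add $\vartheta$ to the filtration. Their second moments are at most $m,m,m$ and $K$. By Chebyshev's inequality, their absolute values are at most $m/20,m/20,m/20$ and $K/20$, except with probability $1600/m\le0.01$.

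Assume these bounds and those of Step 3. Call a block *lost* if $\hat y_t\mu_t<0$ in at least half of its rounds. Suppose that fewer than $m/5$ blocks are lost.

A block with $I_k=0$ is skipped, has more than $n_1$ queries, is planted, or is lost. Each of these four classes has at most $K/10$ members; for the second class, use $N/(n_1+1)\le1000N\epsilon^2$. Thus $\sum_kI_k\ge0.6K$. The martingale bounds and (5.5) then give, in turn,

$$\sum_kq_k\ge0.45K,\qquad\sum_kB_kq_k\ge0.4m,\qquad\sum_kB_k\pi_k\ge0.295m,\qquad\sum_kB_kI_k\ge0.245m.$$

By (5.2) and (5.4), every block with $B_kI_k=1$ is lost. This is a contradiction.

Every wrong prediction costs at least $\epsilon$. So with probability at least $0.96$, we have $\|\theta\|\le1$, (5.4) holds, and

$$\mathcal R(T)\ge\frac m5\cdot\frac\epsilon2\Big\lfloor\frac TK\Big\rfloor\ge\frac{m\epsilon T}{20K}\ge c\,\frac{Td^2}{\Lambda N\epsilon^3}.\tag{5.6}$$

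*Step 5: a valid adversary.* The real adversary follows Step 2 with two changes.

- Labels have their exact mean $\langle\theta,x^{(k)}\rangle$. After each query, the adversary draws $(J,G)$ from their conditional law in the ideal process, given the label, $B_k$ and $\Delta_k$. It updates $\bar\vartheta_k$ and $H_k$ by the same formulas as before.
- If $|\Delta_k|>\bar\Delta$, the adversary *aborts* before block $k$ and shows the safe instance from then on.

For every $\|\theta\|\le1$, this adversary follows the protocol and has the required margins.

Draw $\vartheta$ from the prior in both processes. Stop both at the first block with $|\Delta_k|>\bar\Delta$, or at time zero if $\|\theta\|>1$. The stopped processes differ only in the conditional laws of at most $N$ labels. By the chain rule, (5.3) and Lemma C.4, their Kullback–Leibler divergence is at most

$$2N\bar\Delta^6\le\frac{2d^3\log^3d}{\Lambda^2}\le\frac{2\log^3d}d.$$

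Their total variation distance is therefore at most $0.01$. In the real process, the event that $\|\theta\|\le1$, no abort occurs and (5.6) holds has probability at least $0.95$. Averaging over the prior gives a fixed $\theta$ with the claimed property. ∎

## 6 Application to Tsybakov Noise

### 6.1 Problem Setup

Under Condition 3.2, the adversary can choose the scale at which to attack. Small margins are hard to resolve, but it has few rounds with such margins. Define

$$\mathcal R_0=d^{\frac{1+\alpha}{2+\alpha}}T^{\frac1{2+\alpha}},\qquad\mathcal B(N)=T\Big(\frac dN\Big)^{\frac{1+\alpha}2}d^{\frac{(\alpha-3)_+}2}.$$

By (1.1), Dekel et al. (2012) attain regret $\tilde O(\mathcal R_0)$ with $\tilde O(d^{\frac{2\alpha}{2+\alpha}}T^{\frac2{2+\alpha}})$ labels. In this section, constants and powers of logarithms may depend on $\alpha$.

### 6.2 Theoretical Results

**Theorem 6.1.** Let $d$ exceed an absolute constant, and let $d^2\le N\le T$. Under Condition 3.2,

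$$\tilde\Omega(\mathcal B(N))-O(d)\ \le\ \mathcal R^*(N)\ \le\ \tilde O(\mathcal B(N)+\mathcal R_0).$$

The algorithm of Theorem 4.1 attains the upper bound without knowing $\alpha$. The efficient algorithm of Theorem 4.3 attains it with $(\alpha-3)_+$ replaced by $(\alpha-1)_+$.

**Corollary 6.2.** Let $d$ exceed an absolute constant, and let $T\ge d^{3+\alpha}$. The number of labels necessary and sufficient for regret $\tilde O(\mathcal R_0)$ is

$$\tilde\Theta\Big(d^{\frac\alpha{2+\alpha}}\,T^{\frac2{2+\alpha}}\,d^{\frac{(\alpha-3)_+}{\alpha+1}}\Big).$$

**Remark 6.3.** For $\alpha\le3$, the quantity $\mathcal B(N)$ is the rate given by the oblivious accuracy $\sqrt{d/N}$ of Section 3.2. For $\alpha>3$, the adversary does better by attacking at scale $d/\sqrt N$, and adaptivity costs a power of $d$. For every $\alpha>0$ we have $(\alpha-1)_+/(\alpha+1)<\alpha/(\alpha+2)$, so both of our algorithms improve on (1.1).

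## 7 Conclusion and Future Work

We determined the trade-off between labels and regret for linear selective sampling with adaptive features, up to logarithms and in the parameter ranges stated above. The quadratic dependence on the dimension is necessary under a hard margin. Under Tsybakov noise the known bound can always be improved, and adaptivity has no polynomial cost for $\alpha\le3$.

Our optimal forecaster maintains exponentially many experts. We do not know whether a polynomial-time algorithm can attain the optimal rate for $\alpha>1$. Sharp logarithmic factors and nonlinear link functions also remain open.

## Appendix A. Proofs from Section 4

### A.1 Proof of Lemma 4.4

Let $Q_t=\|w_t-\theta\|_{V_t}^2$, so that $Q_1\le d$. If $t\notin\Psi$, then $V_{t+1}=V_t$ and $w_{t+1}=w_t+g_tV_t^{-1}x_t$. Hence

$$Q_{t+1}=Q_t-2g_te_t+g_t^2\|x_t\|_{V_t^{-1}}^2.\tag{A.1}$$

If $t\in\Psi$, let

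$$\lambda_t=\|x_t\|_{V_{t+1}^{-1}}^2=\frac{\|x_t\|^2_{V_t^{-1}}}{1+\|x_t\|^2_{V_t^{-1}}}\le\frac12.$$

Since $V_{t+1}(w_{t+1}-w_t)=(e_t+\xi_t)x_t$, expanding the square gives

$$\begin{aligned}Q_{t+1}&=Q_t+e_t^2-2e_t(e_t+\xi_t)+\lambda_t(e_t+\xi_t)^2\\&=Q_t-(1-\lambda_t)e_t^2-2(1-\lambda_t)e_t\xi_t+\lambda_t\xi_t^2.\end{aligned}\tag{A.2}$$

For the last term, we use $\xi_t^2\le4$ and $\lambda_t\le-\log(1-\lambda_t)=\log(\det V_{t+1}/\det V_t)$. The latter yields

$$\sum_{t\in\Psi}\lambda_t\le d\log(1+T/d^2)\le d\iota.\tag{A.3}$$

For the cross term, apply Lemma C.1 with coefficients $-(1-\lambda_t)e_t/2$ on $\Psi$ and zero elsewhere. With probability at least $1-e^{-\iota}$, for all $t$,

$$-2\sum_{i\in\Psi,\,i<t}(1-\lambda_i)e_i\xi_i\le\frac12\sum_{i\in\Psi,\,i<t}(1-\lambda_i)e_i^2+4\iota.$$

Sum (A.1) and (A.2) over the rounds before $t$, and use $1-\lambda_i\ge1/2$. The left side of the lemma is then at most $d+4d\iota+4\iota\le9d\iota$. ∎

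### A.2 Proof of Lemma 4.5

Fix $l$ with $\gamma_l<4W$. Write $\tau=\tau_l$ and $m=W^2/\tau^2$, so that $m\ge1$.

**A short list of corrections exists.** Use Lemma 4.4 with $\Psi$ the set of forced rounds. Define recursively

$$s_t^*=\operatorname{sgn}(e_t)\,\mathbb 1\{t\text{ is free and }|e_t|>\tau\},\qquad g_t=s_t^*\tau/r^2.$$

If $s_t^*\ne0$, then $2g_te_t-g_t^2\|x_t\|^2_{V_t^{-1}}\ge\tau^2/r^2$. So with probability at least $1-e^{-\iota}$, the sequence $s^*$ has at most $9d\iota r^2/\tau^2=m$ nonzero entries. In that case $s^*\in S_l$.

**The corresponding expert has bounded gain.** At free rounds, let $f_t=\operatorname{clip}\langle w_t,x_t\rangle$ and

$$h_t=\tfrac18\operatorname{sgn}(f_t-v_t)(|f_t-v_t|-\tau)_+.$$

These quantities are determined before $y_t$, whether or not $s^*\in S_l$. When $s^*\in S_l$, they are the prediction and the bet of expert $(l,s^*)$. All sums below run over audited rounds.

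Step 2 of Algorithm 2 keeps the total weight equal to $1$. Since $|S_l|\le(2T+1)^m$, it follows that

$$\sum_t\log\big(1+h_t(y_t-v_t)\big)\le\log\big((L+1)|S_l|\big)\le(m+1)\iota.$$

We have $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, and $|y_t-v_t|\le2$. By Lemma C.1, with probability at least $1-e^{-\iota}$, we also have $\sum_th_t\xi_t\ge-\frac12\sum_th_t^2-\iota$. Therefore

$$\sum_t\Big(h_t(\mu_t-v_t)-\frac92h_t^2\Big)\le(m+2)\iota.\tag{A.4}$$

**The gain controls the large errors.** Let $o_t=(|\mu_t-v_t|-2\tau)_+$. If $s_t^*=0$, then $|f_t-\mu_t|\le\tau$. In this case $h_t(\mu_t-v_t)\ge0$ and $o_t\le8|h_t|\le|\mu_t-v_t|$. The summand in (A.4) is then at least $\frac72h_t^2\ge o_t^2/20$.

If $s_t^*\ne0$, we use $|h_t|\le1/4$ and $o_t\le2$. The summand is at least $-25/32\ge o_t^2/20-1$. There are at most $m$ such rounds, so

$$\sum_to_t^2\le20\big((m+2)\iota+m\big)\le80m\iota.$$

Each round counted by $E_l$ has $o_t>2\tau$. Hence $E_l\le20\iota W^2/\tau^4=20\cdot8^4\,\iota W^2/\gamma_l^4$. A union bound over $l$ finishes the proof. ∎

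### A.3 Proof of Lemma 4.6

**Number of queries.** If $r^2=1/d$, no round is forced. Otherwise $r^2=4d\iota/N$, and each forced round has $\lambda_t\ge r^2/2$. By (A.3), there are at most $N/2$ forced rounds.

Summing $p_t$ layer by layer, and using $L+1\le1.5\iota$, gives

$$\sum_tp_t\le(L+1)\,n_0\,(1+\log T)\le N/8.$$

By Lemma C.2, except with probability $e^{-\iota}$, there are at most $N/4+\iota\le N/2$ audits.

**Forced rounds.** Apply Lemma 4.4 with $g=0$ and with $\Psi$ the set of forced rounds, and assume its conclusion. A wrong prediction at a forced round has $|\mu_t|\le|e_t|$. So for every $\epsilon>0$, the forced rounds contribute at most

$$\epsilon T_\epsilon+\frac1\epsilon\sum_{t\in\Psi}e_t^2\le\epsilon T_\epsilon+\frac{36d\iota}\epsilon.\tag{A.5}$$

At a free round, the same lemma and the Cauchy–Schwarz inequality give $|\mu_t-\langle\hat\theta_t,x_t\rangle|\le W$. Thus $z_t$ lies between $v_t$ and $\mu_t$, and

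$$|z_t|\le1,\qquad|z_t-\mu_t|\le\min\{|v_t-\mu_t|,2W\}.\tag{A.6}$$

**Sampling within a layer.** For each $l$ with $\gamma_l<4W$, define

$$U_l=\{t\text{ free}:|z_t|\le\gamma_l\},\qquad D_l=\{t\in U_l:|z_t-\mu_t|>\gamma_l/2\}.$$

Membership in $D_l$ is determined before the audit decision. By (A.6), at most $E_l$ rounds of $D_l$ are audited. Lemma C.2 shows that, except with probability $(L+1)e^{-\iota}$, we have $\sum_{t\in D_l}p_t\le2E_l+2\iota$ for all these $l$.

Since $\gamma_l\le2$ and $\gamma_l<4W$, we have $\iota\le64\,\Gamma\gamma_l^{-q}$ for both choices of $(q,\Gamma)$. The hypothesis on $E_l$ therefore gives $\sum_{t\in D_l}p_t\le\Gamma'\gamma_l^{-q}$, where $\Gamma'=130\,\Gamma$.

If $t\in U_l$, then every round in the layer of $t$ belongs to $U_l$. Hence $p_t\ge\min\{1,n_0/|U_l|\}$. Moreover, a round in $U_l\setminus D_l$ has $|\mu_t|<2\gamma_l$. We obtain

$$|D_l|\le\Gamma'\gamma_l^{-q}\max\Big\{1,\frac{|U_l|}{n_0}\Big\},\qquad|U_l|\le T_{2\gamma_l}+|D_l|.\tag{A.7}$$

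**Mistakes at one scale.** A wrong prediction at a free round satisfies $|z_t-\mu_t|=|z_t|+|\mu_t|$. Let $M_l$ count those for which this number lies in $(\gamma_l/2,\gamma_l]$. By (A.6), $M_l=0$ unless $\gamma_l<4W$. Each mistake counted by $M_l$ costs at most $\gamma_l$, and $M_l\le\min\{T_{2\gamma_l},|D_l|\}$. Every mistake not counted by any $M_l$ costs at most $2^{-L}\le1/T$.

Put $\rho_l=\Gamma'/(n_0\gamma_l^q)$. We claim that

$$M_l\le T_{2\gamma_l}\min\{1,2\rho_l\}+\min\Big\{T_{2\gamma_l},\frac{Cd\iota}{\gamma_l^2}\Big\}.\tag{A.8}$$

There are three cases.

- If $\rho_l>1/2$, the claim follows from $M_l\le T_{2\gamma_l}$.
- If $\rho_l\le1/2$ and $|U_l|\ge n_0$, then (A.7) gives $|D_l|\le\rho_l(T_{2\gamma_l}+|D_l|)$. Hence $|D_l|\le2\rho_lT_{2\gamma_l}$.
- If $\rho_l\le1/2$ and $|U_l|<n_0$, then $|D_l|\le\Gamma'\gamma_l^{-q}$. For $q=2$, this is at most $Cd\iota/\gamma_l^2$. For $q=4$, the inequality $\rho_l\le1/2$ gives $\Gamma'/\gamma_l^2\le\sqrt{\Gamma'n_0}\le Cd\sqrt\iota$, and the same bound follows.

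**Summing over scales.** Multiply (A.8) by $\gamma_l$ and sum over $l$. Substituting $\epsilon=2\gamma_l<8W$ in the first terms bounds their sum by

$$C\iota\sup_{0<\epsilon\le8W}\epsilon T_\epsilon\min\Big\{1,\frac{\iota^2\Gamma}{N\epsilon^q}\Big\}.$$

For any $\epsilon\in(0,1]$, the second terms sum to at most

$$\sum_{l:\,2\gamma_l\le\epsilon}\gamma_lT_\epsilon+\sum_{l:\,2\gamma_l>\epsilon}\frac{Cd\iota}{\gamma_l}\le\epsilon T_\epsilon+\frac{4Cd\iota}\epsilon.$$

Finally, add (A.5) and the cost of the uncounted mistakes, which is at most $1\le d\iota/\epsilon$. The total failure probability is at most $(L+3)e^{-\iota}$. ∎

## Appendix B. Proofs from Section 6

**Proof of Theorem 6.1.** *Upper bound.* Take $\delta=1/T$, so that the failure event adds at most $1$ to the expected regret. If $N<4\iota$, then $T=\tilde O(\mathcal B(N))$ and there is nothing to prove. Otherwise, (4.1) applies.

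Choosing $\epsilon=(d/T)^{1/(2+\alpha)}$ bounds its first term by $\tilde O(\mathcal R_0)$. Up to logarithms, its second term is at most

$$T\sup_{\epsilon\le48d\iota/\sqrt N}\epsilon^{1+\alpha}\min\Big\{1,\frac{d^2}{N^2\epsilon^4}\Big\}.$$

For $\alpha\le3$, the inequality $\min\{1,u\}\le u^{(1+\alpha)/4}$ bounds this by $T(d/N)^{(1+\alpha)/2}$. For $\alpha>3$, it is at most $T(48d\iota/\sqrt N)^{\alpha-3}d^2/N^2$. Both bounds are $\tilde O(\mathcal B(N))$.

For the efficient algorithm, the ratio is $d/(N\epsilon^2)$. If $\alpha\le1$, use $\min\{1,u\}\le u^{(1+\alpha)/2}$. If $\alpha>1$, the bound is $T(48d\iota/\sqrt N)^{\alpha-1}d/N$. This gives the stated rate.

*Lower bound.* Choose $\epsilon^2=(d\log d)/N$ if $\alpha\le3$, and $\epsilon^2=c_0d^2/N$ otherwise. Since $N\ge d^2$ and $d$ is large, the first two hypotheses of Theorem 5.1 hold. In both cases,

$$X:=T\epsilon^{\alpha-3}d^2/N^2=\tilde\Omega(\mathcal B(N)).$$

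Let $T'=\lfloor T(2\epsilon)^\alpha\rfloor$. If $T'<2\cdot10^4N\epsilon^2$, then $T\epsilon^\alpha\le CN\epsilon^2$. Hence $X\le C\epsilon d^2/(N\epsilon^2)\le Cd$, and the claim is trivial.

Otherwise, run the adversary of Theorem 5.1 for $T'$ rounds and then show the safe instance. We have $T_{\epsilon'}=0$ for $\epsilon'\le\epsilon$, and $T_{\epsilon'}\le T'$ for $\epsilon<\epsilon'\le1/2$. So Condition 3.2 holds, and the expected regret is at least $cT'd^2/(N^2\epsilon^3)\ge cX/2$. ∎

**Proof of Corollary 6.2.** The expression in the corollary is the solution $N^*$ of $\mathcal B(N^*)=\mathcal R_0$. Thus

$$\mathcal B(N)=\mathcal R_0\,(N^*/N)^{(1+\alpha)/2}.$$

The assumption $T\ge d^{3+\alpha}$ gives $d^2T^{1/(3+\alpha)}\le N^*\le T$ and $d\le\mathcal R_0$. By Theorem 6.1, a budget of $\lceil N^*\rceil$ suffices, and any budget $N\ge d^2$ with regret $\tilde O(\mathcal R_0)$ is $\tilde\Omega(N^*)$. The regret at budget $d^2$ exceeds $\mathcal R_0$ by a power of $T$, up to logarithms. Since $\mathcal R^*$ is nonincreasing, smaller budgets are also excluded. ∎

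## Appendix C. Auxiliary Lemmas

**Lemma C.1.** Suppose that $a_t$ is determined before $y_t$. With probability at least $1-e^{-\iota}$, we have $\sum_{i\le t}(a_i\xi_i-a_i^2/2)\le\iota$ for all $t$.

*Proof.* Conditionally on the past, $\xi_i$ is centered and lies in an interval of length $2$. By Hoeffding's lemma, the exponential of the sum is a supermartingale. Apply Ville's inequality. ∎

**Lemma C.2.** Let $X_1,\dots,X_T\in\{0,1\}$ be adapted, with conditional means $p_t$. Each of the inequalities

$$\sum_tX_t\le2\sum_tp_t+\iota,\qquad\sum_tp_t\le2\sum_tX_t+2\iota$$

holds with probability at least $1-e^{-\iota}$.

*Proof.* The conditional expectations of $e^{X_t-2p_t}$ and $e^{p_t/2-X_t}$ are at most $1$. Apply Markov's inequality to their products. ∎

**Lemma C.3.** There is an absolute constant $C_0$ such that, for $d\ge2$ and independent standard Gaussian vectors $u,\nu\in\mathbb R^{d-1}$,

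$$\mathbb P\Big(\big|\|u\|^2-(d-1)\big|+|\langle u,\nu\rangle|>C_0\sqrt{d\log d}\Big)\le d^{-3}.$$

*Proof.* Both quantities are sums of independent centered variables with bounded sub-exponential norm. Apply Bernstein's inequality. ∎

**Lemma C.4.** Let $P_\mu$ be the law on $\{-1,1\}$ with mean $\mu$. For $|\mu'|<1$,

$$\mathrm{KL}(P_\mu\|P_{\mu'})\le\frac{(\mu-\mu')^2}{1-\mu'^2}.$$

For any two laws, $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

*Proof.* The first right-hand side is the $\chi^2$ divergence, which dominates KL. The second statement is Pinsker's inequality. ∎
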